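\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\NC}{NC}
\DeclareMathOperator{\PC}{PC}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}

\title{Approximating the Perfect Certificate of Randomized Smoothing:\\ An Elementary Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certificates for randomized smoothing are computed from the responses of a classifier to noise. Ettedgui, Araujo, Pinot, Chevaleyre and Atif showed that, for uniform smoothing on a cube, finitely many noises bring the certificate arbitrarily close to the optimal one. Their proof combines a generalized Neyman--Pearson lemma with Riemann sums. In this paper, we prove their theorem in a few lines, by rounding the attack to a lattice and splitting one integral. The argument covers every measurable classifier, and the same noises work for all classifiers and all inputs. We also give a short proof of their theorem on the suboptimality of single-noise certificates for conical decision boundaries, and we show that its stated extension to 2-piecewise linear boundaries is only partly true.
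\end{abstract}

\section{Introduction}

A small perturbation of the input can change the prediction of a classifier. \emph{Randomized smoothing}~\cite{lecuyer,cohen} defends against such attacks by taking a majority vote over noisy copies of the input. The usual guarantee depends on a single number, the probability of the winning class, and guarantees of this type face strong limitations in high dimension~\cite{blum,kumar,yang}. Ettedgui et al.~\cite{source} proposed to probe the classifier with additional noises, used only for certification. Their main result, the \emph{general approximation theorem} \cite[Theorem~2]{source}, says that finitely many probes recover the optimal certificate to any precision.

\textbf{Limitations of the existing proof.}
The proof in~\cite{source} reconstructs the decision region. It probes the cells of a fine grid, keeps those that lie in the region, realizes their union as a generalized Neyman--Pearson set by a choice of multipliers, and passes to the limit in lower Riemann sums. The last step requires a Riemann integrable classifier, although the framework allows any measurable one. The mesh is also chosen according to the classifier, which a black-box certifier does not know.

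\textbf{Closely Related Work.}
Mohapatra et al.~\cite{mohapatra} improve Gaussian certificates using derivatives of the smoothed classifier. The closest result is that of Li et al.~\cite[Theorem~1]{dsrs}, who obtain the exact certified radius from one extra noise whose support is the decision region itself. They assume an everywhere positive smoothing density, which excludes the cube, and their noise cannot be specified without knowing the classifier. We adapt their idea in Section~\ref{sec:variants}. Our own argument builds on two familiar devices. One is to compare uniform noises through the overlap of their supports, as in Lee et al.~\cite[Section~3.2]{lee}; this is a case of the total variation bound \cite[Appendix~A]{blum}. The other is to combine measurements taken at several points~\cite{cullen,tss}. We are not aware of an earlier proof of the approximation theorem along these lines.

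\textbf{Our contributions.}
We approximate the support of the smoothing noise, which is a known cube, and leave the decision region alone. Theorems~\ref{thm:cone} and~\ref{thm:main} are numbered as in~\cite{source}, and no result of that paper is used.
\begin{enumerate}
\item We prove the general approximation theorem (Theorem~\ref{thm:main}) without the Neyman--Pearson lemma, without a limit, and without any regularity of the decision boundary. The noises are fixed before the classifier and the input. The proof also gives a closed-form certificate (Proposition~\ref{prop:explicit}).
\item We prove the underestimation theorem for cones (Theorem~\ref{thm:cone}). One slicing argument and one algebraic identity replace several pages of reflections and hyper-cylindrical integrals.
\item We show that two conclusions of that theorem fail for 2-piecewise linear sets in dimension $d\ge3$, and prove the remaining ones (Proposition~\ref{prop:wedge}).
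\end{enumerate}

\section{Framework for noise-based certificates}

We use the setting of~\cite{source}. Let $\mathcal H$ be the set of measurable functions from $\R^d$ to $\{0,1\}$. For $h\in\mathcal H$ and a probability density $q$, put
\[
p(x,h,q)=\int h(z)\,q(z-x)\diff z .
\]
Smoothing $h$ with a density $q_0$ gives the classifier that predicts $1$ when $p(x,h,q_0)>\frac12$. We write $B(c,r)$ for the closed Euclidean ball, $|A|$ for the volume of a set $A$, and $t_+=\max(t,0)$.

\begin{definition}[\textbf{Perfect certificate}]
The lowest probability that an attack of norm at most $\epsilon$ can produce is
\[
\PC(h,q_0,x,\epsilon)=\inf_{\delta\in B(0,\epsilon)}p(x+\delta,h,q_0).
\]
\end{definition}

A black-box certifier sees only the responses of $h$ to some noises. Its bound must therefore hold for every classifier that gives the same responses.

\begin{definition}[\textbf{Noise-based certificate}]
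For a finite family $\Q$ of densities containing $q_0$, let $\G_\Q$ be the set of $g\in\mathcal H$ such that $p(x,g,q)=p(x,h,q)$ for all $q\in\Q$. Then
\[
\NC(h,q_0,x,\epsilon,\Q)=\inf_{g\in\G_\Q}\ \inf_{\delta\in B(0,\epsilon)}p(x+\delta,g,q_0).
\]
\end{definition}

Since $h\in\G_\Q$, the \emph{underestimation} $\nu=\PC-\NC$ is nonnegative. We omit arguments that are clear from the context.

\section{Limitations of single-noise certificates}
\label{sec:single}

This section explains why several noises are needed. The proof of the main theorem does not depend on it. Let $d\ge2$ and $0<\epsilon\le r$, and set $\theta_m=\arccos\frac{\epsilon}{2r}$. We take $x=0$, $q_0$ uniform on $B(0,r)$, and $\Q=\{q_0\}$. For $\theta\in[0,\theta_m]$, the cone of revolution and the 2-piecewise linear set, or \emph{wedge}, are
\[
C_\theta=\{z: z_1>0,\ \|(z_2,\dots,z_d)\|\le z_1\tan\theta\},\qquad
W_\theta=\{z: z_1>0,\ |z_2|\le z_1\tan\theta\}.
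\]
Let $\nu_C(\theta)$ and $\nu_W(\theta)$ be the underestimations for the classifiers $1-\one_{C_\theta}$ and $1-\one_{W_\theta}$.

\medskip
{\em \textbf{Intuition of Theorem~\ref{thm:cone}.} An attack moves part of the noise into a crescent that was never probed. The certificate must give up the whole crescent, although only its intersection with the cone has the wrong label.}

\begin{theorem}[\textbf{Underestimation for cones}]
\label{thm:cone}
The function $\nu_C$ is continuous and strictly decreasing on $[0,\theta_m]$, with $\nu_C(\theta_m)=0$ and
\[
\nu_C(0)=1-I_{1-(\epsilon/2r)^2}\Big(\frac{d+1}{2},\frac12\Big)\ \ge\ 1-\frac{4r^2}{d\epsilon^2},
\]
where $I$ is the regularized incomplete beta function. In particular, $\nu_C(0)\to1$ as $d\to\infty$.
\end{theorem}

\paragraph{Sketch of proof of Theorem~\ref{thm:cone}.}
Slices of the cone and of the ball orthogonal to $e_1$ are balls, and two balls overlap most when they are concentric. This shows that $\epsilon e_1$ is an optimal attack. The underestimation is then the relative volume of the part of the crescent whose angle with $e_1$ exceeds $\theta$, and the claims follow from this formula. The full proof is in Appendix~\ref{app:single}. $\square$

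\medskip
In~\cite{source}, the same conclusions are asserted for wedges. For $d=2$, a wedge is a cone. In higher dimension the assertion has to be corrected.

\begin{proposition}[\textbf{Underestimation for wedges}]
\label{prop:wedge}
Let $d\ge3$. The function $\nu_W$ is continuous and $\nu_W(0)=\nu_C(0)$. However, $\nu_W(\theta_m)>0$, and for small enough $\epsilon$ the function $\nu_W$ is strictly increasing near $\theta_m$.
\end{proposition}

\section{Reaching the perfect certificate with several noises}
\label{sec:main}

\subsection{The approximation theorem}

{\em \textbf{Intuition of Theorem~\ref{thm:main}.} Shrink the smoothing cube slightly. Finitely many translates of the smaller cube are enough for every attacked cube to contain one of them. Probing these translates leaves only a thin shell unobserved, whatever the attack.}

\begin{theorem}[\textbf{General approximation theorem}]
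\label{thm:main}
Let $r,\epsilon,\xi>0$, and let $q_0$ be the uniform density on $[-r,r]^d$. There is a finite family $\Q$ of densities such that, for every $h\in\mathcal H$ and every $x\in\R^d$,
\[
\NC(h,q_0,x,\epsilon,\Q)\ \ge\ \PC(h,q_0,x,\epsilon)-\xi .
\]
\end{theorem}

\begin{proof}
Choose $s\in(0,r)$ with $(s/r)^d\ge1-\xi$. Let $\Q$ consist of $q_0$ and the uniform densities $q_a$ on the cubes $a+[-s,s]^d$, for $a$ in the finite set $A=(r-s)\mathbb Z^d\cap B(0,\epsilon)$.

Let $g\in\G_\Q$ and $\delta\in B(0,\epsilon)$. Rounding the coordinates of $\delta$ toward zero gives $a\in A$ with $\|a-\delta\|_\infty\le r-s$. Hence the cube $S=x+a+[-s,s]^d$ lies in the cube $T=x+\delta+[-r,r]^d$. As $g$ and $h$ have the same response to $q_a$, we have $\int_S(h-g)=0$, and so
\[
p(x+\delta,h,q_0)-p(x+\delta,g,q_0)=\frac1{|T|}\int_{T\setminus S}(h-g)\ \le\ 1-\Big(\frac sr\Big)^d\ \le\ \xi .
\]
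Thus $p(x+\delta,g,q_0)\ge\PC-\xi$ for all such $g$ and $\delta$.
\end{proof}

\subsection{Other choices of noises}
\label{sec:variants}

The following variants relate Theorem~\ref{thm:main} to earlier arguments.

\textbf{The original grid.}
The probes of~\cite{source} are uniform on the cells of a grid that covers all the attacked cubes. Our proof applies to them as well. If the cells have side $\eta<r$, take for $S$ the union of the cells contained in $T$. Again $\int_S(h-g)=0$, and $S$ contains the cube of half-side $r-\eta$ concentric with $T$. Therefore
\[
\nu\le1-(1-\eta/r)^d\le d\eta/r
\]
for every measurable $h$. Lower Riemann sums cannot give this. If $h$ vanishes exactly on a dense open set of volume $\alpha$, then no cell lies in the decision region, even up to a null set. The lower sums are then $0$ at every mesh, while $\PC\ge1-\alpha/(2r)^d$.

\textbf{Other smoothing densities.}
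Theorem~\ref{thm:main} holds for any density $q_0$, at the price of one standard fact: $\|q_0(\cdot-v)-q_0\|_1\to0$ as $v\to0$. By this fact and compactness, there is a finite set $A\ni0$ such that every $\delta\in B(0,\epsilon)$ has some $a\in A$ with $\|q_0(\cdot-\delta)-q_0(\cdot-a)\|_1\le\xi$. Take $\Q=\{q_0(\cdot-a):a\in A\}$. For $g\in\G_\Q$,
\[
p(x+\delta,h,q_0)-p(x+\delta,g,q_0)=\int(h-g)(x+z)\,\big(q_0(z-\delta)-q_0(z-a)\big)\diff z\ \le\ \xi .
\]
This is the total variation bound of~\cite{blum}, applied on a net.

\textbf{A noise built from the classifier.}
The statement in~\cite{source} formally lets $\Q$ depend on $h$. For this weaker statement there is an even shorter argument, whose idea belongs to Li et al.~\cite{dsrs}. If $h=0$ almost everywhere, then $\PC=0$ and there is nothing to prove. Otherwise let $q$ be a density that is positive exactly on $\{z:h(x+z)=1\}$, and let $\Q=\{q_0,q\}$. Every $g\in\G_\Q$ has $p(x,g,q)=1$, so $g\ge h$ almost everywhere and $\NC=\PC$.

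Li et al.\ go on to deduce $g=h$ almost everywhere, using the positivity of $q_0$. The inequality is enough, so that step and that assumption can both be dropped. However, writing down $q$ amounts to knowing $h$. This argument therefore gives no black-box certificate, whereas the noises of Theorem~\ref{thm:main} depend only on $d$, $r$, $\epsilon$ and $\xi$.

\section{Discussion on computational cost}

Fitting the Neyman--Pearson multipliers is identified in~\cite{source} as a major obstacle to computing noise-based certificates. With the noises of Theorem~\ref{thm:main}, it is enough to take a minimum.

\begin{proposition}[\textbf{A closed-form certificate}]
\label{prop:explicit}
Let $0<\xi<1$. In the proof of Theorem~\ref{thm:main}, one can take $s=r(1-\xi/d)$. The set $A$ then has at most $\big(1+\frac{2\epsilon d}{r\xi}\big)^d$ points, and
\[
v=\Big(\frac sr\Big)^d\min_{a\in A}\,p(x,h,q_a)
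\qquad\text{satisfies}\qquad
\PC-\xi\le v\le\NC\le\PC .
\]
\end{proposition}

The proof is in Appendix~\ref{app:cost}. If each response is replaced by a lower estimate with error at most $\tau$, then $v$ remains a valid certificate and decreases by at most $\tau$. The formula is thus compatible with Monte Carlo sampling, although the number of noises remains prohibitive in high dimension.

\section{Conclusion \& Future Works}

\textbf{Reducing the number of noises.}
Our proof treats each lattice point separately. Several probes could be combined to control one attack, and it would be interesting to determine the smallest classifier-independent family that achieves a given precision.

\textbf{Conclusion.}
The general approximation theorem follows from the fact that every attacked cube is almost filled by one of finitely many smaller cubes. The geometry of the decision boundary determines how much a single noise loses, but it plays no part in the proof that several noises recover this loss.

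\appendix

\section{Proofs of Section~\ref{sec:single}}
\label{app:single}

Write $B=B(0,r)$, $B'=B(\epsilon e_1,r)$, $\mu(E)=|E|/|B|$ and $L=\mu(B\cap B')$. Let $Z$ be uniform on $B$. The intersection of $B$ and $B+\delta$ consists of two congruent caps, so
\begin{equation}
\label{eq:lens}
\mu\big(B\cap(B+\delta)\big)=\mathbb P\big(|Z_1|\ge\|\delta\|/2\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:cone}}

We first compute both certificates. Lemma~\ref{lem:pc} uses the elementary comparison that underlies Steiner and Schwarz symmetrization. Lemma~\ref{lem:nc} is the known certificate for uniform noise~\cite{lee,yang}, which we reprove.

\begin{lemma}[\textbf{Optimal attack}]
\label{lem:pc}
If $D$ is $C_\theta$ or $W_\theta$ and $h=1-\one_D$, then $\PC=\mu(B'\setminus D)$.
\end{lemma}

\begin{proof}
We show that the volume of $\{z\in B:z+\delta\in D\}$ is largest for $\delta=\epsilon e_1$. Let $y=(z_2,\dots,z_d)$ for the cone and $y=z_2$ for the wedge, and fix the other coordinates of $z$. The condition $z\in B$ confines $y$ to a ball centered at $0$ that does not depend on $\delta$. The condition $z+\delta\in D$ confines $y$ to a ball of radius at most $(z_1+\epsilon)_+\tan\theta$. Either ball may be empty. Their intersection has at most the volume of the smaller one. For $\delta=\epsilon e_1$, the second radius is maximal and the balls are concentric, so the largest possible value is attained. Integrating over the fixed coordinates concludes the proof.
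\end{proof}

\begin{lemma}[\textbf{Single-noise certificate}]
\label{lem:nc}
If $h\in\mathcal H$ and $m=1-p(0,h,q_0)$, then $\NC=(L-m)_+$.
\end{lemma}

\begin{proof}
Within $B$, every $g\in\G_\Q$ vanishes on a set of $\mu$-measure $m$. By~\eqref{eq:lens}, for $\|\delta\|\le\epsilon$,
\[
p(\delta,g,q_0)\ge\mu\big(B\cap(B+\delta)\big)-m\ge L-m .
\]
For equality, choose $R\in[0,r+\epsilon]$ such that $E=B\cap B(\epsilon e_1,R)$ has $\mu(E)=m$, and let $g=\one_{B\setminus E}\in\G_\Q$. One of the sets $E$ and $B\cap B'$ contains the other, so $p(\epsilon e_1,g,q_0)=(L-m)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
For $z\neq0$, let $\rho=\|z\|$ and let $\varphi$ be the angle between $z$ and $e_1$. Since $\cos\theta_m=\epsilon/2r$, expanding both sides gives
\[
\|z-\epsilon e_1\|^2-r^2=(\rho-r)\Big(\rho+r-\frac{\epsilon^2}{r}\Big)+2\epsilon\rho\,(\cos\theta_m-\cos\varphi).
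\]
The factor $\rho+r-\epsilon^2/r$ is positive because $\epsilon\le r$. Reading off the signs, we obtain:
\begin{enumerate}
\item[(a)] if $\rho\le r$ and $\varphi\le\theta_m$, then $z\in B'$;
\item[(b)] if $\rho>r$ and $\varphi\ge\theta_m$, then $z\notin B'$;
\item[(c)] if $\varphi<\theta_m$ and $\rho$ is close enough to $r$, then $z$ is interior to $B'$.
\end{enumerate}
By (a), $B\cap C_\theta\subset B\cap B'$. Lemma~\ref{lem:nc} therefore gives $\NC=\mu\big((B\cap B')\setminus C_\theta\big)$. Subtracting this from the formula of Lemma~\ref{lem:pc},
\[
\nu_C(\theta)=\mu\{z\in B'\setminus B:\ \varphi>\theta\}.
\]
This function is continuous because the level sets of $\varphi$ are null. It is strictly decreasing on $[0,\theta_m]$ by (c), it vanishes at $\theta_m$ by (b), and $\nu_C(0)=1-L$.

It remains to evaluate $L=\mathbb P(|Z_1|\ge\epsilon/2)$. The density of $Z_1/r$ is proportional to $(1-t^2)^{(d-1)/2}$ on $[-1,1]$. Hence $1-Z_1^2/r^2$ has density proportional to $u^{(d-1)/2}(1-u)^{-1/2}$ on $(0,1)$, which gives $L=I_{1-(\epsilon/2r)^2}\big(\frac{d+1}2,\frac12\big)$. Finally, $\mathbb E Z_1^2=\mathbb E\|Z\|^2/d\le r^2/d$, so Chebyshev's inequality yields $L\le4r^2/(d\epsilon^2)$.
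\end{proof}

\subsection{Proof of Proposition~\ref{prop:wedge}}

\begin{proof}
Since $\mu(B\cap W_\theta)=\theta/\pi$, Lemmas~\ref{lem:pc} and~\ref{lem:nc} give
\[
\nu_W(\theta)=\mu(B'\setminus W_\theta)-(L-\theta/\pi)_+ .
\]
This function is continuous and equals $1-L$ at $0$.

Let $W=W_{\theta_m}$ and $u=(t\cos\theta_m,\,t\sin\theta_m,\,r-t,\,0,\dots,0)$ with $t>0$ small. The point $u$ is interior to $B$ and lies on the boundary of $W$. It is outside $B'$, since it is close to $re_3$. Thus $(B\cap W)\setminus B'$ has positive volume, and
\[
\mu(B'\setminus W)\ \ge\ L-\mu(B\cap B'\cap W)\ >\ L-\theta_m/\pi .
\]
Moreover $\mu(B'\setminus W)>0$. Indeed, for $\theta_m<\psi<\pi/2$, the point $\epsilon\cos\psi\,(\cos\psi,\sin\psi,0,\dots,0)$ is outside the closure of $W$ and at distance $\epsilon\sin\psi<r$ from $\epsilon e_1$. The two inequalities give $\nu_W(\theta_m)>0$.

Now take $\epsilon$ so small that $L\ge\frac12$. Then $\nu_W(\theta)=1-L+\mu(B\cap W_\theta)-\mu(B'\cap W_\theta)$. In polar coordinates on the $(e_1,e_2)$-plane, this reads $\nu_W(\theta)=1-L+\frac2{|B|}\int_0^\theta F(\psi)\diff\psi$, where
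\[
F(\psi)=\int_{\R^{d-2}}\int_0^\infty(\one_B-\one_{B'})(t\cos\psi,\,t\sin\psi,\,w)\;t\diff t\diff w .
\]
The function $F$ is continuous by dominated convergence. For $\psi=\theta_m$, every point in the integral has $\varphi\ge\theta_m$, so the integrand is nonnegative by (b). It is positive near $u$. Hence $F(\theta_m)>0$, and $\nu_W$ is strictly increasing near $\theta_m$.
\end{proof}

\section{Proof of Proposition~\ref{prop:explicit}}
\label{app:cost}

\begin{proof}
Put $\lambda=(s/r)^d$. Bernoulli's inequality gives $\lambda\ge1-\xi$. Each coordinate of a point of $A$ is a multiple of $r\xi/d$ in $[-\epsilon,\epsilon]$, which gives the count.

With $g$, $\delta$, $a$, $S$ and $T$ as in the proof of Theorem~\ref{thm:main},
\[
p(x+\delta,g,q_0)\ \ge\ \frac1{|T|}\int_S g\ =\ \lambda\,p(x,h,q_a)\ \ge\ v ,
\]
so $\NC\ge v$. Conversely, every $a\in A$ is an admissible attack. Taking $\delta=a$ and bounding $h$ by $1$ on $T\setminus S$ gives
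\[
\PC\ \le\ p(x+a,h,q_0)\ \le\ \lambda\,p(x,h,q_a)+1-\lambda .
\]
Minimizing over $a\in A$ yields $\PC\le v+\xi$.
\end{proof}

\end{document}
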